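# The Critical Rate of Structural Change in Gaussian Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How often can the coefficients of a regression jump before it becomes impossible to tell which covariate changed, and when? We answer this for $n$ observations of $p$ standard Gaussian covariates, with bounded coefficients that start from zero, a fixed noise level and a fixed minimal jump size. Let jumps arrive at a rate of at most one per $\Delta$ observations, and let jumps of the same coefficient be at least $L$ apart. When $p$ is polynomial in $L$, and $L$ is at most a small multiple of $\min(n,p)$, the critical value of $\Delta$ is

$$\Delta^*=\max\Big\{2+\frac{\log p}{\log L},\ 1+\frac{2\log p}{\log n}\Big\}.$$

At any fixed margin above $\Delta^*$, an exhaustive least squares estimator finds all but $o(n)$ jumps, with the correct covariate, within any diverging tolerance. At any fixed margin below it, there is a prior under which every estimator finds only $o(n)$ of the roughly $n/\Delta$ jumps, even within tolerance $o(L)$. For $p\le n$ and $L$ proportional to $p$, the threshold is three observations per jump. For $p\le n$, $\Delta\ge3$ and no restriction on $L$, the minimax squared error, averaged geometrically over time, is $p^{1/(\Delta-2)+o(1)}$.

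## 1 Introduction

We study the regression model

$$Y_t=\mathbf X_t^\top\beta_t+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where the $\mathbf X_t\sim N(0,I_p)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent, and each coefficient is piecewise constant in $t$. This is the varying-coefficient varying-structure (VCVS) model of Kolar, Song and Xing [9], with the design used in their simulations. With their convention $\beta_0=0$, the set of *jumps* is

$$\mathcal J(\beta)=\{(t,k):\beta_{t,k}\ne\beta_{t-1,k}\}.$$

Theorem 1 of [9] has an unusual target. It seeks all of $\mathcal J(\beta)$, so each jump must be assigned to a covariate, and different covariates may change at different times. For $J$ jumps, its design condition involves sparse eigenvalues of order above $J^2$ for a matrix with $n$ rows, so it can only cover $J<\sqrt n$. Read literally, the condition is more restrictive still. For $p\ge2$ the last columns of the lower triangular blocks of the transformed design are parallel, and the minimal sparse eigenvalue vanishes. We take the question from [9], but use none of its results.

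We ask how large $J$ can be for any method. At a fixed noise level some tolerance is unavoidable, since moving a jump by one step changes the law of only one observation. Under the conditions of Section 2, and allowing $o(n)$ errors, the limit is $J\approx n/\Delta^*$. It depends on neither the noise level nor the minimal jump size. Across this limit, the tolerance needed for a typical jump passes from a constant to order $L$.

A heuristic count explains the formula. If $\|\beta_t\|^2$ is of order $S$, one observation carries about $\frac12\log S$ nats.

- If every jump activates a new covariate, then $S\approx n$. A jump costs $\log p$ nats for its covariate and $\frac12\log n$ for its value. This gives the second term of $\Delta^*$.
- If covariates rise and fall back after about $L$ steps, then $S\approx L$. The two jumps cost $\log p$ for the covariate, $\log L$ for the duration and $\frac12\log L$ for each new value. This gives the first term.

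The main work is to prove that no other pattern of changes is harder.

Most earlier work on high-dimensional regression with change points needs long segments. The guarantees in [10, 12, 13] require segments of length at least of order $s\log p$, for sparsity $s$ and changes of fixed norm. The methods of [3, 7] need only the changes to be sparse, but their segment lengths also diverge. The lower bounds in [4, 12] concern a single change, and the exact asymptotics in [1] concern a fixed number of changes. Sequences with sparse increments are recovered in [2], using a restricted isometry at every time step. None of these results covers one observation per step with segments of bounded length, which is where the threshold lies.

All-or-nothing transitions in static sparse regression were found in [6, 11], and our lower bound uses a second moment argument in their spirit. The principle that a dimension of the signal class governs stable recovery appears in [14], and least squares over a codebook is analyzed in [8]. The number three also has a precedent: the modified BIC of [15] charges a well separated change in a scalar mean $\frac32\log n$. Our main new tool is a count of the VCVS sequences that have a prescribed error at every time.

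## 2 Preliminaries

Fix $\sigma>0$, $\kappa\in(0,1/2]$, a real $\Delta\ge1$ and an integer $Q\ge1$. For an integer $L\ge1$, let $\Theta(\Delta,L)$ be the class of sequences with $\beta_0=0$ that satisfy the following conditions.

**C1:** All $|\beta_{t,k}|\le1$, and every jump has magnitude at least $\kappa$.

**C2:** Any $m$ consecutive times contain at most $m/\Delta+Q$ jumps.

**C3:** Two jumps of the same covariate are at least $L$ apart.

Condition C2 permits a bounded number of simultaneous jumps. Condition C3 is vacuous when $L=1$.

A pair $(t,k)$ is *$r$-matched* in a set $\mathcal A$ if $(s,k)\in\mathcal A$ for some $s$ with $|s-t|\le r$. We measure estimation error by the geometric mean

$$\mathcal E(\hat\beta,\beta)=\prod_{t=1}^n\big(1+\|\hat\beta_t-\beta_t\|^2\big)^{1/n},$$

where $\|\cdot\|$ is the Euclidean norm.

We take $n\ge3$ throughout. Except in statements about $L=1$, we assume for a fixed $b_0$ that

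$$2\le L\le\min(n,p),\qquad p\le L^{b_0},\tag{2}$$

and we write

$$a=\frac{\log p}{\log n},\qquad b=\frac{\log p}{\log L},\qquad \Delta^*=\max\{2+b,\,1+2a\}\ge3.$$

The letter $C$ denotes constants that may change between occurrences. They depend only on $\sigma,\kappa,\Delta,Q,b_0$ and the margins $\varepsilon,\delta$ below. Factors polynomial in $n$ are absorbed into $C^n$.

## 3 A least squares procedure for estimating time-varying structures

Each jump starts a *piece*, which lasts until just before the next jump of that covariate, or through time $n$ if there is none. The procedure has two steps.

1. Form the finite set $\mathcal N$ of sequences that start from zero, satisfy C2 and C3, satisfy C1 with $\kappa/2$ in place of $\kappa$, and take a value in $\frac{\kappa}{4\sqrt m}\mathbb Z$ on every piece of length $m$.
2. Compute
$$\hat\beta\in\operatorname*{argmin}_{\gamma\in\mathcal N}\sum_{t=1}^n(Y_t-\mathbf X_t^\top\gamma_t)^2\tag{3}$$
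and report $\mathcal J(\hat\beta)$.

The grid spacing makes rounding cost a bounded total squared error per piece. The search is exhaustive, and its purpose is to show that the lower bound is attained.

## 4 Theoretical analysis

All proofs are in the Appendix.

### 4.1 Estimating jump points above the threshold

**Theorem 1** *Assume (2) and $\Delta\ge\Delta^*+\varepsilon$, with $\varepsilon\in(0,1]$. For every $\beta\in\Theta(\Delta,L)$, with probability at least $1-2e^{-n/\log n}$, the estimator (3) satisfies both of the following.*

*(i) $\mathcal E(\hat\beta,\beta)\le C$.*

*(ii) For every integer $2\le r\le L$, at most $Cn/\log r$ jumps of $\beta$ are not $r$-matched in $\mathcal J(\hat\beta)$, and at most $Cn/\log r$ jumps of $\hat\beta$ are not $r$-matched in $\mathcal J(\beta)$.*

**Remark:** Part (ii) is informative when there are order $n$ jumps. In that case 99% of them are found within a distance that does not grow with $n$ or $p$.

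### 4.2 Impossibility below the threshold

**Theorem 2** *Assume (2), $p\ge16L$, $n\ge4\Delta L$ and $\Delta\le\Delta^*-\varepsilon$, with $\varepsilon\in(0,1]$. There is a finite family $\mathcal P\subset\Theta(\Delta,L)$, whose members have between $n/\Delta-4$ and $n/\Delta$ jumps, with the following property.*

*For each $\eta\in(0,1)$ there is $c>0$, independent of $n,p,L$, such that the following holds whenever $cL\ge1$. Let $\beta$ be uniform on $\mathcal P$, let $\tilde\beta$ be any estimator, and let $\tilde{\mathcal J}$ be any data-dependent list of at most $n$ pairs. With probability at least $1-3e^{-n}$:*

*(i) $\|\tilde\beta_t-\beta_t\|^2\le cL$ at fewer than $\eta n$ times;*

*(ii) fewer than $\eta n$ jumps of $\beta$ are $cL$-matched in $\tilde{\mathcal J}$.*

**Remark:** Take $p\le n$, $L=\lfloor p/16\rfloor$ and $p\to\infty$, so that $\Delta^*\to3$. For fixed $\Delta>3$, the squared error is bounded at most times. For fixed $\Delta<3$, it is at least of order $p$ at most times, and the estimator $\tilde\beta=0$ already achieves that order. This holds for every fixed $\sigma>0$, however small.

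### 4.3 Estimation without a spacing condition

Let $\mathcal R=\inf_{\tilde\beta}\sup_{\beta\in\Theta(\Delta,1)}\mathbb E\,\mathcal E(\tilde\beta,\beta)$ be the minimax risk when C3 is dropped.

**Theorem 3** *As $p\to\infty$, uniformly in $n\ge p$,*

$$\mathcal R=\begin{cases}p^{1+o(1)},&1\le\Delta\le3,\\ p^{1/(\Delta-2)+o(1)},&\Delta>3.\end{cases}$$

*For $\Delta>3$, the estimator (3) has risk at most $C(p\log p)^{1/(\Delta-2)}$.*

### 4.4 Counting sequences with a given error profile

All three theorems come from one count. Fix $\beta\in\mathcal N$. For a *candidate* $\gamma\in\mathcal N$, put

$$d_t=\|\gamma_t-\beta_t\|^2,\qquad D_t=1+\lceil d_t\rceil,\qquad G=\prod_{t=1}^nD_t^{1/n}.$$

We call $D=(D_t)$ the *profile* of $\gamma$. Let $N(D)$ be the number of candidates with profile $D$. Let $N_{r,M}(D)$ count those among them that have at least $M$ jumps $r$-matched in $\mathcal J(\beta)$.

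**Proposition 1** *Assume (2) and let $\delta\in(0,1/4]$. Then*

$$N(D)\le C^nG^{\,n(\Delta^*+2\delta)/(2\Delta)}.\tag{4}$$

*If $\max_tD_t\le H\le22n$, $1\le r\le H$ and $M\ge0$, then*

$$N_{r,M}(D)\le C^n\,(r/H)^{\delta M}\,H^{n\Delta^*/(2\Delta)}\,(G/H)^{n(\Delta^*-4\delta)/(2\Delta)}.\tag{5}$$

*If, instead of (2), $L=1$ and $2\le p\le n$, then*

$$N(D)\le C^n(p\log p)^{n/(2\Delta)}G^{n/\Delta}.\tag{6}$$

A fixed candidate fits the data with probability at most $C^nG^{-n/2}$. Comparing this with (4) gives the threshold.

## 5 Discussion

We have determined the largest rate of structural change at which most jumps of a Gaussian VCVS model in $\Theta(\Delta,L)$ can be assigned to the right covariate and located. The number of recoverable jumps is linear in $n$, with an explicit constant.

Several questions remain open. We give no polynomial-time method that reaches $\Delta^*$, and we do not treat $\Delta=\Delta^*+o(1)$. Our upper bounds allow exceptional times, so they do not determine the arithmetic mean of the squared errors. Like Theorem 1 of [9], our class bounds the jumps away from zero but not the nonzero coefficients. One of our lower bound families uses small nonzero values, and excluding such values may lower the first term of $\Delta^*$.

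## Appendix A: Proof of Proposition 1

Number the jumps of a candidate $\gamma$ lexicographically, and let $t_1\le\dots\le t_J$ be their times. By C2, $J\le n/\Delta+Q$, and each time carries at most $Q+1$ jumps. There are therefore at most $C^n$ possible sequences $(t_j)$.

### A.1 Profiles

Since the coefficients are bounded, $|D_t-D_{t-1}|\le C$, where $D_0=1$. Hence there are at most $C^n$ profiles, and $D_{t-1}\le CD_t$. The set of badly fitted covariates,

$$B_t=\{k:|\gamma_{t,k}-\beta_{t,k}|\ge\kappa/4\},$$

satisfies $|B_t|\le CD_t$. We also have

$$\prod_{j=1}^JD_{t_j}\le C^nG^{n/\Delta}.\tag{7}$$

To see this, apply C2 to each maximal interval of $\{t:\log D_t>x\}$ and integrate over $x>0$. This gives

$$\sum_j\log D_{t_j}\le\frac1\Delta\sum_t\log D_t+Q\sum_t(\log D_t-\log D_{t-1})_+,$$

and the last sum is at most $Cn$.

### A.2 Counting the covariates

Put $\rho=(\Delta^*-1)/2=\max\{(1+b)/2,\,a\}\ge1$.

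**Lemma 1** *Fix $D$, the times $(t_j)$, a set $I\subset\{1,\dots,J\}$ and $r\ge1$. Consider the candidates with this profile and these times whose jumps indexed by $I$ are $r$-matched in $\mathcal J(\beta)$. Under (2), they have at most*

$$C^nr^{|I|}\prod_{j\notin I}D_{t_j}^{\rho}$$

*distinct jump sets. If instead $L=1$, $p\le n$ and $I=\emptyset$, they have at most $C^n\prod_j(pD_{t_j})^{1/2}$.*

*Proof.* **Excursions.** Call the elements of $\mathcal J(\beta)\cup\mathcal J(\gamma)$ *events*. An event is an *anchor* if it lies in $\mathcal J(\beta)$ or is indexed by $I$. An *excursion* is a covariate $k$ together with a maximal interval $[u,v]$ on which $k\in B_t$. Its events are the events $(t,k)$ with $u\le t\le v+1$. These include $(u,k)$, and also $(v+1,k)$ when $v<n$.

No event belongs to two excursions. Every non-anchor $(t,k)$ belongs to one, because $\gamma_{\cdot,k}-\beta_{\cdot,k}$ changes there by at least $\kappa/2$, so that $k\in B_{t-1}\cup B_t$. An excursion with no anchor is called *free*.

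Join consecutive events of each excursion by an *arc*. An arc from time $s$ to time $s'$ *covers* the times $s,\dots,s'-1$. At most $|B_t|\le CD_t$ arcs cover $t$. We keep three types of arcs and discard the rest:

- *backward* arcs, which precede the first anchor of an excursion;
- *forward* arcs, which follow the first anchor and end at a non-anchor;
- *free* arcs, which lie in free excursions.

Every non-anchor outside the free excursions is connected to an anchor by kept arcs. It is either the left endpoint of a backward arc or the right endpoint of a forward arc, and not both.

**Encoding.** For each $j$, record whether jump $j$ lies in $\mathcal J(\beta)$ and, if so, which of the at most $Q+1$ jumps of $\beta$ at time $t_j$ it is. This gives every event a name and a time. For each event, also record the type or absence of its incoming and outgoing kept arcs, and whether it lies in a free excursion. There are at most $C^n$ records. Fix one.

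For each type of arc, the left and right endpoints are now known. We count the ways to pair them by the classical method of heights (see [5]). Process the right endpoints in increasing time. The partner of one at time $t$ is an unpaired left endpoint at an earlier time. Each such endpoint starts an arc covering $t-1$, so there are at most $CD_t$ choices. The number of pairings is thus at most the product of $CD_t$ over the right endpoints. Processing in decreasing time bounds it by the same product over the left endpoints.

Use the right endpoint bound for forward arcs, the left endpoint bound for backward arcs, and the geometric mean of the two for free arcs.

It remains to specify the covariate of each jump in $I$, in at most $Cr$ ways, and of each free excursion, in at most $p$ ways. These data determine $\mathcal J(\gamma)$.

Let $E$ index the first and last events of the free excursions that have at least two events. Let $U$ index the events that are alone in a free excursion. Both sets are determined by the record. The number of jump sets with this record is at most

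$$C^nr^{|I|}\;p^{|U|}\prod_{j\in E}(pD_{t_j})^{1/2}\prod_{j\notin I\cup E\cup U}D_{t_j}.\tag{8}$$

**Removing the factors of $p$.** Suppose $m$ jumps can be ordered so that the $l$-th has $D_{t_j}\ge l/C$. Then for every $x>0$,

$$x^m\le e^xm!\le e^xC^m\prod D_{t_j},\tag{9}$$

where the product runs over those jumps.

The excursion of a jump in $U$ lasts through time $n$. If $U$ is ordered by time, then $|B_t|\ge l$ at the time of its $l$-th element. So (9) with $x=n$ gives

$$n^{|U|}\le C^n\prod_{j\in U}D_{t_j}.\tag{10}$$

In any other free excursion, the first and last events are jumps of $\gamma$ in one covariate, so they are at least $L$ apart. Split time into $\lceil n/L\rceil$ blocks of length at most $L$. Within a block, order the first events by increasing time. At the time $t$ of the $l$-th we have $|B_t|\ge l$. Order the last events by decreasing time. At the time $t$ of the $l$-th we have $|B_{t-1}|\ge l$. Applying (9) with $x=L$ twice in every block gives

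$$L^{|E|}\le C^n\prod_{j\in E}D_{t_j}.\tag{11}$$

Raise (10) to the power $a$ and (11) to the power $b/2$, and substitute into (8). The exponents of $D_{t_j}$ become $a$ on $U$, $(1+b)/2$ on $E$, and $1$ on the remaining indices outside $I$. All are at most $\rho$, which proves the first claim.

For the second claim, use $p^{|U|}\le n^{|U|}$ and (10) in (8). Then use $D_t\le(5pD_t)^{1/2}$, which holds because $D_t\le5p$. ∎

### A.3 Counting the values

**Lemma 2** *Fix a jump set, a profile with $\max_tD_t\le H$, and $\theta\in[1/2,2]$. The number of candidates with this jump set and profile is at most*

$$C^n\prod_j(KD_{t_j})^{1/(2\theta)},\qquad K=1+\theta\int_1^Hx^{\theta-2}\,dx.$$

*Proof.* Let piece $j$ have covariate $k_j$, time interval $T_j$, length $m_j$ and value $v_j$. Put $\mu_j=\sum_{t\in T_j}1/D_t$. Let $\bar v_j$ be the mean of $\beta_{t,k_j}$ over $T_j$ with weights proportional to $1/D_t$. Then

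$$\sum_j\mu_j(v_j-\bar v_j)^2\le\sum_j\sum_{t\in T_j}\frac{(v_j-\beta_{t,k_j})^2}{D_t}\le\sum_t\frac{d_t}{D_t}\le n.$$

With $v$ ranging over the grid of piece $j$, the number of candidates is therefore at most

$$e^n\prod_j\sum_ve^{-\mu_j(v-\bar v_j)^2}\le e^n\prod_j\Big(1+\frac4\kappa\sqrt{\frac{\pi m_j}{\mu_j}}\Big)\le C^n\prod_j\Lambda_{t_j}^{1/2},\tag{12}$$

where

$$\Lambda_t=\max_{t\le u\le n}\frac{u-t+1}{\sum_{s=t}^u1/D_s}\in[1,H].$$

We bound $\Lambda$ by the standard covering argument for a one-sided maximal function. Working greedily from the left, cover $\{t:\Lambda_t>x\}$ by disjoint intervals $T$ with $\sum_{s\in T}1/D_s<|T|/x$. This shows that $\sum_{t:\Lambda_t>x}1/D_t\le n/x$. The same sum is also at most $n$. Integrating against $\theta x^{\theta-1}dx$ on $(0,H)$ yields

$$\sum_t\Lambda_t^\theta/D_t\le nK.$$

The numbers $y_j=\Lambda_{t_j}^\theta/(KD_{t_j})$ thus sum to at most $(Q+1)n$. Hence $\prod_jy_j\le e^{\sum_jy_j}\le C^n$. Substituting into (12) proves the lemma. ∎

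### A.4 Combining the counts

In each case we multiply the bounds of Lemmas 1 and 2, apply (7), and sum over the at most $C^n$ choices of $(t_j)$.

For (4), take $I=\emptyset$ and $1/(2\theta)=1/2+\delta$. Then $K\le C$, and the exponent of $D_{t_j}$ is $\rho+1/2+\delta=\Delta^*/2+\delta$.

For (6), use the second bound of Lemma 1, with $\theta=1$ and $H=5p$. Then $K\le C\log p$, and each jump contributes $C(p\log p)^{1/2}D_{t_j}$.

For (5), also sum over the set $I_0$ of indices of $r$-matched jumps. There are at most $2^J$ choices, and $|I_0|\ge M$. Take $I=\{j\in I_0:D_{t_j}>r\}$. Since $\rho\ge1$, the bound of Lemma 1 is at most

$$C^n\prod_jD_{t_j}^\rho\prod_{j\in I_0}\min\{1,r/D_{t_j}\}\le C^n(r/H)^{\delta M}\prod_jH^\delta D_{t_j}^{\rho-\delta}.$$

Here we used $\min\{1,x\}\le x^\delta$, $r\le H$ and $D_t\le H$. In Lemma 2 take $1/(2\theta)=1/2-\delta$. Then $K\le CH^{\theta-1}$, so $K^{1/(2\theta)}\le CH^\delta$. The product of the two counts is at most

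$$C^n(r/H)^{\delta M}H^{2\delta J}\prod_jD_{t_j}^{\Delta^*/2-2\delta}.$$

Now (7) and $J\le n/\Delta+Q$ give (5). ∎

## Appendix B: Proof of Theorem 1

We use the following tail bound. If the $Z_t$ are independent centered Gaussians with variances $v_t\le v$, then

$$\mathbb P\Big(\sum_tZ_t^2>2\sum_tv_t+4vs\Big)\le e^{-s}.\tag{13}$$

It follows from $\mathbb E\,e^{Z_t^2/(4v)}\le e^{v_t/(2v)}$ and Markov's inequality.

**Rounding.** Round each piece of $\beta$ toward zero onto its grid. Each value moves by at most $\kappa/4$, so the result $\beta^\circ$ lies in $\mathcal N$ and has the same jump set as $\beta$.

Let $e_t=\|\beta_t-\beta^\circ_t\|^2$. A piece of length $m$ contributes at most $1/m$ at each of its times, so $\sum_te_t\le Cn$. A piece that starts at $s$ and contains $t$ has $m\ge t-s+1$, so $e_t\le C\log n$.

The residuals $\xi_t=Y_t-\mathbf X_t^\top\beta_t^\circ$ are independent $N(0,\sigma^2+e_t)$ variables. By (13), there is a constant $A$ such that $\|\xi\|^2\le An$ with probability at least $1-e^{-n/\log n}$. On this event, (3) and the triangle inequality show that $\gamma=\hat\beta$ satisfies

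$$\sum_t\big(\mathbf X_t^\top(\gamma_t-\beta_t^\circ)\big)^2\le4An.\tag{14}$$

**Part (i).** Take profiles relative to $\beta^\circ$. For a fixed $\gamma$, the summands in (14) are squares of independent $N(0,d_t)$ variables. So (14) has probability at most

$$e^{2An}\prod_t(1+d_t)^{-1/2}\le C^nG^{-n/2}.\tag{15}$$

Apply (4) with $\delta=\varepsilon/4$ and sum over profiles. For $g\ge1$, the probability that some candidate with $G>g$ satisfies (14) is at most $(Cg^{-\varepsilon/(4\Delta)})^n$. This is at most $e^{-n}$ for a large constant $g$. With the stated probability, $\hat\beta$ therefore has $G\le g$.

Finally, $1+\|\hat\beta_t-\beta_t\|^2\le2D_t(1+e_t)$. The AM–GM inequality applied to the factors $1+e_t$ gives $\mathcal E(\hat\beta,\beta)\le CG$.

**Part (ii).** Let $(t,k)$ be a jump of one of $\beta^\circ,\hat\beta$ that is not $r$-matched among the jumps of the other. By C3 and $r\le L$, the difference of their $k$-th coefficients is constant on $[t-r,t-1]$ and on $[t,t+r-1]$, both intersected with $[0,n]$. The two constants differ by at least $\kappa/2$. Hence $k\in B_s$ for all $s$ in one of these intervals. Call the jump *left* or *right* accordingly.

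Split time into at most $2n/r$ blocks of length at most $r$. The unmatched jumps in a block have distinct covariates. Consider those with $D_t\le\sqrt r$.

- The covariates of the right jumps among them all lie in $B_{t^+}$, where $t^+$ is the time of the latest one.
- The covariates of the left jumps among them all lie in $B_{t^--1}$, where $t^-$ is the time of the earliest one.

Each block thus contains at most $C\sqrt r$ such jumps, for a total of $Cn/\sqrt r$.

At most $2n\log g/\log r$ times have $D_t>\sqrt r$, and each carries at most $2(Q+1)$ jumps. Adding the two counts proves (ii). ∎

## Appendix C: Proof of Theorem 2

### C.1 Two families

We construct $\mathcal P\subset\Theta(\Delta,L)\cap\mathcal N$ and $S\in\{L,n\}$ such that

$$\|\beta_t\|^2\le5S\ \text{ for all }\beta\in\mathcal P\text{ and all }t,\qquad|\mathcal P|\ge C^{-n}S^{n\Delta^*/(2\Delta)}.\tag{16}$$

Let $n_0=\lfloor n/\Delta\rfloor\ge4L$. We place at most one jump at each of the distinct times $\lceil j\Delta\rceil$, $1\le j\le n_0$, and none elsewhere, so C2 holds. The grid of a piece of length $m$ has spacing at most $1/(8\sqrt m)$, so it has at least $\sqrt m$ points in $[3/4,1]$.

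**Case $1+2a>2+b$.** Here $p>n$, and we take $S=n$. At index $j$, a covariate not used before jumps to a grid value in $[3/4,1]$ and stays there. Conditions C1 and C3 and the norm bound are immediate.

The covariates can be chosen in $p!/(p-n_0)!\ge(p/e)^{n_0}$ ways. Piece $j$ has length at least $n_0-j+1$, so the values can be chosen in at least $\sqrt{n_0!}$ ways. Thus $|\mathcal P|\ge C^{-n}(p\sqrt n)^{n/\Delta}$, as (16) requires.

**Case $2+b\ge1+2a$.** Take $S=L$, $q=\lfloor p/2\rfloor\ge8L$ and $P=\min(p,n_0)$. Write $\lfloor n_0/4\rfloor$ as a sum of integers $h\in[L,2L)$. Divide the first $4\lfloor n_0/4\rfloor$ indices into corresponding blocks of length $4h$. In each block proceed as follows.

- At each index in the first two quarters, a covariate not used at any of the preceding $q$ indices *rises* to a grid value in $[3/4,1]$.
- In the third quarter, the covariates of the first quarter *fall*, in any order, to grid values in $[0,\frac14\sqrt{L/P}]$.
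- In the fourth quarter, the covariates of the second quarter fall in the same way.

Every jump has size at least $1/2$, so C1 holds. A fall comes more than $L$ indices after its rise, and the next rise of that covariate comes more than $q$ indices later, so C3 holds. At any time at most $4L$ covariates are raised and at most $P$ others are nonzero. Hence $\|\beta_t\|^2\le5L$.

To count the family, choose all the covariates first and the values afterwards. A rise has at least $p/2$ choices of covariate and at least $\sqrt L$ choices of value. The falls of a block can be ordered in $(h!)^2\ge(L/e)^{2h}$ ways. The piece started by a fall at index $j$ has length

$$m\ge\min(q,\,n_0-j+1)\ge\frac{P(n_0-j+1)}{3n_0}.$$

It therefore has at least $2\sqrt{Lm/P}\ge\sqrt{L(n_0-j+1)/n_0}$ permitted values. The product of the factors $(n_0-j+1)/n_0$ over any set of indices is at least $n_0!/n_0^{n_0}\ge e^{-n_0}$.

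There are at least $n/(2\Delta)-2$ rises, and as many falls. Thus $|\mathcal P|\ge C^{-n}(pL^2)^{n/(2\Delta)}$, as (16) requires.

### C.2 A second moment bound

Put $H=22S$ and $r=cL\ge1$, where $c\le1/4$ will be chosen below. By (16), all profiles between members of $\mathcal P$ have $\max_tD_t\le H$. Consider two relations on $\mathcal P$:

- $\beta\sim_1\gamma$ if $d_t\le4r$ for at least $\eta n$ times;
- $\beta\sim_2\gamma$ if at least $\eta n$ jumps of $\gamma$ are $2r$-matched in $\mathcal J(\beta)$.

**Lemma 3** *Let $\sim$ be either relation. Let $\mathcal A(\mathbf X,Y)\subset\mathcal P$ be a data-dependent set in which every ordered pair of members, equal or not, is related. There is a constant $A$ such that $\mathbb P(\|Y\|^2>AHn)\le e^{-n}$ and*

$$\mathbb P\big(\beta\in\mathcal A(\mathbf X,Y),\ \|Y\|^2\le AHn\big)^2\le C^nc^{\eta\varepsilon n/(8\Delta)}.\tag{17}$$

*Neither $A$ nor $C$ depends on $c$.*

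*Proof.* Given $\beta$, the $Y_t$ are independent centered Gaussians with variance at most $\sigma^2+5S$. The first claim follows from (13).

Let $f_\beta(y)$ be the density of $Y$ given $\mathbf X$ and $\beta$. A Gaussian integral gives

$$\mathbb E_{\mathbf X}\int f_\beta f_\gamma\,dy=\prod_t\big(2\pi(2\sigma^2+d_t)\big)^{-1/2}\le C^nG^{-n/2}.$$

The probability in (17), before squaring, equals

$$\mathbb E_{\mathbf X}\int_{\|y\|^2\le AHn}\frac1{|\mathcal P|}\sum_{\beta\in\mathcal A(\mathbf X,y)}f_\beta(y)\,dy.$$

The ball has volume at most $(CH)^{n/2}$. Apply the Cauchy–Schwarz inequality and expand the square. Only related pairs occur, so the left side of (17) is at most

$$\frac{(CH)^{n/2}}{|\mathcal P|^2}\sum_{\beta\sim\gamma}\mathbb E_{\mathbf X}\int f_\beta f_\gamma\,dy\le\frac{C^n}{|\mathcal P|}\max_{\beta\in\mathcal P}\sum_{\gamma:\,\beta\sim\gamma}(G/H)^{-n/2}.$$

Group the $\gamma$ by profile. Use (16), and use (5) with radius $2r$ and $\delta=\varepsilon/8$. Take $M=0$ for $\sim_1$ and $M=\eta n$ for $\sim_2$. Since $G\le H$ and $\Delta^*-4\delta-\Delta\ge\varepsilon/2$, the last display is at most

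$$C^n(2r/H)^{\varepsilon M/8}\max_D\,(G/H)^{n\varepsilon/(4\Delta)},$$

where $D$ ranges over the profiles of related pairs.

For $\sim_1$, at least $\eta n$ times have $D_t\le6r\le cH$, so $(G/H)^n\le c^{\eta n}$. For $\sim_2$, we have $2r/H\le c$ and $G\le H$. Both cases give (17). ∎

### C.3 Completing the proof

By conditioning on any auxiliary randomness, we may assume that the estimators are deterministic. Let $T$ range over the subsets of $\{1,\dots,n\}$ with $|T|\ge\eta n$.

For (i), define

$$\mathcal A_T=\{\gamma\in\mathcal P:\|\tilde\beta_t-\gamma_t\|^2\le r\text{ for all }t\in T\}.$$

Any two members are related by $\sim_1$. If (i) fails, then $\beta$ lies in some $\mathcal A_T$.

For (ii), number the entries of $\tilde{\mathcal J}$. Let $\mathcal A'_T$ consist of those $\gamma\in\mathcal P$ for which the entries indexed by $T$ exist and can be mapped injectively to jumps of $\gamma$, each in the same covariate and within distance $r$. Any two members are related by $\sim_2$. Since $2r<L$, one entry can match at most one jump of $\beta$. So if (ii) fails, then $\beta$ lies in some $\mathcal A'_T$.

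Choose $c$ so small that the right side of (17) is at most $(2e)^{-2n}$. A union bound over the at most $2^n$ sets $T$ bounds the probability of each failure, on the event $\|Y\|^2\le AHn$, by $e^{-n}$. Adding the probability of the complementary event gives $3e^{-n}$. ∎

## Appendix D: Proof of Theorem 3

**Upper bounds.** The zero estimator has $\mathcal E\le p+1$, which covers $\Delta\le3$.

For $\Delta>3$, repeat the proof of Theorem 1(i) with (6) in place of (4). The rounding step does not use (2). By (15), the probability that some candidate with $G>g$ satisfies (14) is at most

$$\Big(C(p\log p)^{1/(2\Delta)}g^{-(\Delta-2)/(2\Delta)}\Big)^n.$$

This is at most $e^{-n}$ when $g$ is a large constant times $(p\log p)^{1/(\Delta-2)}$. Thus $\mathcal E\le Cg$ outside an event of probability at most $2e^{-n/\log n}$. On that event $\mathcal E\le4p+1\le5n$, so it contributes $O(1)$ to the risk.

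**Lower bounds.** Fix $b'>\max\{1,\Delta-2\}$ and $\eta\in(0,1)$, and put $L=\lfloor p^{1/b'}\rfloor$. Then $\Delta^*\ge2+b'>\Delta$. For all large $p$ and all $n\ge p$, the hypotheses of Theorem 2 hold with $b_0=b'+1$ and a fixed margin. Since $\Theta(\Delta,L)\subset\Theta(\Delta,1)$, part (i) of that theorem gives

$$\mathcal R\ge(1-3e^{-n})(cL)^{1-\eta}.$$

Hence $\liminf\log\mathcal R/\log p\ge(1-\eta)/b'$, uniformly in $n\ge p$. Letting $\eta\downarrow0$ and $b'\downarrow\max\{1,\Delta-2\}$ completes the proof. ∎
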